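# Leaky Quarantine: Sharp Limits on the Influence of Added Data on α-Rényi Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-Rényi objective routes each training example towards the ensemble members that explain it, which suggests that a poisoned example can be kept away from the rest. We determine how much of this protection holds for the exact minimiser of the KL-regularised objective, with penalty weight $\lambda$ and likelihoods in $[0,1]$. Adding $k$ arbitrary observations moves the posterior by less than $k/(\alpha\lambda)$ in Jeffreys divergence, even when the loss is unbounded. The inequality behind this bound is the only constraint: any two distributions with bounded log-densities that satisfy it strictly are the posteriors before and after the addition, for a suitably constructed model and dataset.

Pointwise protection fails. If log-likelihoods have range at most $B$, one observation changes the log-density of a Gibbs posterior by at most $B/\lambda$. For the α-Rényi posterior on $N$ observations, with $\alpha>0$ fixed, the worst change over models, priors and data grows like $\sqrt N$. We find it up to an additive term independent of $N$, and we find the limiting privacy profile. A posterior draw is $\varepsilon$-differentially private for all such models only if $\lambda\gtrsim N^{1/3}$. For $\alpha<1$, the $\sqrt N$ growth already occurs in a two-parameter Bradley–Terry model with random labels and a design depending on $N$.

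## 1 Introduction

Post-training data for language models come from many sources, and a few examples may be corrupted, malicious or confidential. In each case we need to know how far those examples can move the trained model.

For Bayesian and Gibbs posteriors the answer is simple. A new observation multiplies the density by a power of its likelihood, whatever the other data are. A bounded loss therefore limits the change at every parameter value. This underlies robust generalised Bayesian inference [8, 12] and private posterior sampling [6, 15, 17].

Cordero-Encinar, Tyukin and Duncan [4] proposed a different objective, built on the loss
$$
\ell_\alpha(Q;x,y)=-\frac1\alpha\log\int_\Theta p_\theta(y\mid x)^\alpha\,Q(d\theta),\qquad \alpha\in(0,1].
$$
It tends to the Bayesian data-fit term as $\alpha\to0$ and gives the predictively oriented (PrO) posterior [13] at $\alpha=1$. In [4, Section 3.4] they prove a shielding bound: the gradient that an example sends to a particle is exponentially small when another particle explains it much better. They suggest that poisoned examples can be quarantined in this way, and caution that the protection depends on the diversity of the ensemble.

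That bound concerns the gradient at a fixed ensemble. As training continues, the poison alters the responsibilities of the clean examples, and these act on every particle. In this paper we quantify this feedback at the exact minimiser of the objective. The contributions are as follows.

1. We prove an identity that limits the influence of $k$ added observations, for any model with likelihoods in $[0,1]$. It gives optimal bounds on the change in the posterior and in the loss of each clean example.
2. We prove a converse. Every pair of distributions with bounded log-densities that strictly satisfies the resulting inequality occurs for some model and clean data. In particular, a perfectly quarantined example can reverse the odds between two clean parameters.
3. For bounded loss, we determine the worst-case pointwise influence, which is of order $\sqrt N$, and its limiting tail. This gives the order of the regularisation needed for differential privacy.
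4. For $\alpha<1$, we exhibit the $\sqrt N$ growth in a well-specified preference model with two parameters.

Proofs are in App. A, and earlier work is discussed in App. B.

## 2 Setup

### 2.1 α-Rényi posteriors

Fix a prior $\pi_0$ on $\Theta$, $\alpha\in(0,1]$ and $\lambda>0$, and put $\gamma=1/(\alpha\lambda)$. We write $Qf=\int f\,dQ$ and $\operatorname{osc}f=\sup f-\inf f$. We write $f\equiv g$ when $f-g$ is constant $\pi_0$-a.e.

Each observation $z_i=(x_i,y_i)$ has a measurable likelihood $\theta\mapsto p_\theta(y_i\mid x_i)\in[0,1]$ that is positive on a set of positive prior mass. Put $f_i(\theta)=p_\theta(y_i\mid x_i)^\alpha$. The α-Rényi posterior of $\mathcal D=(z_1,\dots,z_N)$ minimises
$$
\mathcal F_\alpha(Q)=-\frac1\alpha\sum_{i=1}^N\log Qf_i+\lambda\,\mathrm{KL}(Q\|\pi_0).
$$
Rescaling an $f_i$ does not change the minimiser, and any measurable function into $[0,1]$ is the likelihood of a binary label in some model. In constructions we may therefore specify an observation by a bounded non-negative function $f$.

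The following lemma is essentially known [4, Proposition 1; 10].

**Lemma 1 (Self-consistency).** *The objective $\mathcal F_\alpha$ has a unique minimiser. It is the only probability measure $Q$ with a positive density $q=dQ/d\pi_0$ satisfying*
$$
\log q\equiv\gamma\sum_{i=1}^N\frac{f_i}{Qf_i}.\tag{1}
$$

The function $f_i/Qf_i$ is the *responsibility* for observation $i$.

### 2.2 Measuring influence

Let $\mathcal D'$ consist of $\mathcal D$ and $k\ge1$ further observations $g_1,\dots,g_k$. We call $\mathcal D$ the clean data, and denote the two posteriors by $Q$ and $Q'$. Put
$$
\Delta=\log\frac{dQ'}{dQ},\qquad r_i=\frac{Q'f_i}{Qf_i},\qquad
\mathrm J(Q,Q')=\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q).
$$
The Jeffreys divergence $\mathrm J$ equals $(Q'-Q)\Delta$. Subtracting the two instances of (1) gives
$$
\Delta\equiv\gamma\sum_{j=1}^k\frac{g_j}{Q'g_j}+\gamma\sum_{i=1}^Nf_i\Big(\frac1{Q'f_i}-\frac1{Qf_i}\Big).\tag{2}
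$$
The first sum is the direct effect of the new observations, which shielding controls. The second is the feedback through the clean data. It has no counterpart for the Gibbs posterior, whose density is proportional to $\prod_ip_\theta(y_i\mid x_i)^{1/\lambda}$.

## 3 The influence of added observations

### 3.1 Robustness without a bound on the loss

We first show that the change in the posterior and the change in the clean losses draw on a common budget.

**Proposition 1 (Influence identity).** *For all datasets as above,*
$$
\alpha\lambda\,\mathrm J(Q,Q')+\sum_{i=1}^N\frac{(r_i-1)^2}{r_i}
=\sum_{j=1}^k\Big(1-\frac{Qg_j}{Q'g_j}\Big)<k.\tag{3}
$$

**Corollary 1 (Unconditional robustness).** *Let $d_i=\ell_\alpha(Q';z_i)-\ell_\alpha(Q;z_i)$. Then*
$$
\mathrm J(Q,Q')<\frac k{\alpha\lambda},\qquad
\max_i|d_i|<\frac1\alpha\operatorname{arcosh}\Big(1+\frac k2\Big),\qquad
\sum_{i=1}^Nd_i^2<\frac k{\alpha^2}.
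$$
*For every $\alpha$, $\lambda$ and $k$, each right-hand side is the supremum over models, priors and datasets of all sizes.*

No diversity assumption is needed, and the added observations may have infinite loss on most of $\Theta$. One poisoned example changes the α-loss of any clean training example by less than $0.963/\alpha$. The Gibbs posterior has no such guarantee.

The ratio $Qg_j/Q'g_j$ is the mean, under the clean posterior, of the responsibility for the poison after retraining. The budget in (3) is thus *largest* when the poison is routed to parameters that the clean posterior hardly visits.

### 3.2 The budget is the only constraint

One might hope that the structure of (1) also restricts how the budget is spent. The next result shows that it does not.

**Proposition 2 (Converse).** *Fix a prior, a possibly empty dataset $\mathcal C$, and observations $g_1,\dots,g_k$. Let $Q,Q'$ be any probability measures with bounded log-densities relative to $\pi_0$, and put*
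$$
\zeta=\sum_{j=1}^k\Big(1-\frac{Qg_j}{Q'g_j}\Big)-\alpha\lambda\,\mathrm J(Q,Q')-\sum_{f\in\mathcal C}\frac{(Q'f-Qf)^2}{Qf\,Q'f}.
$$

1. *If $\zeta<0$, no dataset $\mathcal D\supseteq\mathcal C$ has posterior $Q$ before, and $Q'$ after, the $g_j$ are added.*
2. *If $\zeta>0$, such a dataset exists. For every sufficiently large $n$, it can be formed from $\mathcal C$ and $n$ copies each of two observations whose likelihoods are $\frac12+O(n^{-1/2})$ uniformly on $\Theta$.*

Each extra observation is almost uninformative, with almost uniform responsibilities. Together they steer the update to any prescribed target.

**Corollary 2 (Leaky quarantine).** *Let $\Theta=\Theta_0\cup\{*\}$ be finite, with a prior of full support. Let the $k$ added observations have positive likelihood at $*$ and zero likelihood on $\Theta_0$. Take positive distributions $R,R'$ on $\Theta_0$ with $\mathrm J(R,R')<k/(\alpha\lambda)$. For every sufficiently small $\eta>0$ there are clean data for which*
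$$
Q=(1-\eta^2)R+\eta^2\delta_*,\qquad Q'=(1-\eta)R'+\eta\,\delta_*.
$$

**Example 1.** Let $\Theta_0$ have two points and take $k=\lambda=1$. Neither point has any responsibility for the poison, and the parameter that absorbs it has arbitrarily small mass. At $\alpha=0.8$, the value used in the experiments of [4], the poison can turn odds of $3:1$ into $1:3$, since $\log3<1.25$. At $\alpha=0.1$ it can turn $99:1$ into $1:99$, since $1.96\log99<10$.

As $\zeta>0$ is an open condition, the zero likelihoods can be replaced by a common small positive value. A Gibbs update would then leave these odds unchanged.

### 3.3 Pointwise influence under bounded loss

From now on $k=1$. An observation has *range $B$* if $\operatorname{osc}\log p_\theta(y\mid x)\le B$, where $B>0$. For such observations the Gibbs posterior satisfies $\|\Delta\|_\infty\le B/\lambda$.

Let $\varepsilon_N$ be the supremum of $\|\Delta\|_\infty$ for α-Rényi posteriors, over all priors and all choices of $N$ clean observations and one added observation, each of range $B$. Put
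$$
\kappa=e^{\alpha B},\qquad A=\frac{\kappa-1}{\alpha\lambda},\qquad
b(u,u')=\frac{(\kappa-1)(u'-u)}{1+(\kappa-1)u'},
$$
$$
E=\max_{u,u'\in[0,1]}\big\{b(u,u')-\alpha\lambda\,\mathrm J(u,u')\big\},
$$
where $\mathrm J(u,u')$ is the Jeffreys divergence between Bernoulli laws. The constant $E$ is the largest part of the budget that can be passed to the clean data.

**Proposition 3 (Worst-case pointwise influence).** *For all $N\ge1$, $\alpha\in(0,1]$, $\lambda>0$ and $B>0$,*
$$
A\big(\sqrt{NE}-\kappa\big)\le\varepsilon_N\le A\big(\sqrt{NE}+1\big).\tag{4}
$$
*With $\bar\kappa=1-1/\kappa$,*
$$
\min\Big\{\frac{\bar\kappa}8,\frac{\gamma\bar\kappa^2}{32}\Big\}\le E\le\min\Big\{\bar\kappa,\frac{\gamma(\kappa-1)^2}{16}\Big\}.\tag{5}
$$

As $\alpha\to0$ with $N$ fixed, the upper bound in (4) tends to $B/\lambda$. When $\alpha B\le1$ and $\lambda\ge B$, the leading term is $B^2\sqrt{\alpha N}\,\lambda^{-3/2}$ up to universal constants. In this regime, a pointwise guarantee of the Gibbs order holds exactly when $\alpha N\lesssim\lambda/B^2$.

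The lower bound uses three parameter values. The one whose mass is multiplied by $\exp(\Theta(\sqrt N))$ gives the added observation the *lowest* likelihood. The construction transfers to any atomless prior, by making the likelihoods constant on three sets of the required prior masses.

### 3.4 Tails and differential privacy

A large density ratio would matter less if it were confined to a negligible set. To examine this, let $\delta_N(\varepsilon)$ be the supremum of
$$
\max\big\{Q'(S)-e^\varepsilon Q(S),\ Q(S)-e^\varepsilon Q'(S)\big\}
$$
over measurable $S$ and the same instances as before. One posterior draw is $(\varepsilon,\delta)$-differentially private for all these instances, under addition or removal of one observation, exactly when $\delta_N(\varepsilon)\le\delta$.

**Proposition 4 (Privacy profile).** *Suppose that all observations have range $B$.*

1. *For every $\varepsilon>0$, we have $\delta_N(\varepsilon)\le A^2/(4\varepsilon)$.*
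2. *If $A\le t\le A\sqrt{NE}/(6\kappa)$, some instance has a set $S$ with $Q'(S)=\gamma E/(4t)$ and $Q(S)=e^{-t}Q'(S)$.*
3. *Fix $\alpha,\lambda,B$. If $N\to\infty$, $\varepsilon\to\infty$ and $\varepsilon/\varepsilon_N\to\xi\in[0,1]$, then*
$$
\varepsilon\,\delta_N(\varepsilon)\longrightarrow\gamma E\,(1-\xi^2).
$$

The tail therefore decays only like $1/\varepsilon$, the rate given by Markov's inequality, until it reaches the cut-off $\varepsilon_N$.

**Remark 1 (Rényi divergences).** Fix $\alpha,\lambda,B$ and $\rho>0$. For each $\xi<1$, the proof of part 3 gives a point with $\Delta=(\xi+o(1))\varepsilon_N$ and $Q'$-mass of order $1/\Delta$. Hence the worst-case Rényi divergence $\rho^{-1}\log Q'e^{\rho\Delta}$ is $(1+o(1))\varepsilon_N$. The KL bound in Corollary 1, which is uniform in $N$, extends to no order above one.

**Corollary 3 (Regularisation needed for privacy).** *Fix $\alpha\in(0,1]$, $B>0$ and $\varepsilon>0$. There are positive constants $c,C,\delta_0,N_0$, depending only on these, with the following property. For $N\ge N_0$ and $0\le\delta\le\delta_0$, put*
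$$
\lambda_\star=\min\{N^{1/3},\,\delta^{-1/2}\}.
$$
*Then $\delta_N(\varepsilon)\le\delta$ if $\lambda\ge C\lambda_\star$, and $\delta_N(\varepsilon)>\delta$ if $\lambda\le c\lambda_\star$.*

For the Gibbs posterior, $\lambda=B/\varepsilon$ suffices at every $N$, with $\delta=0$. For $\alpha>0$ and the customary choice $\delta\le1/N$, the penalty must grow like $N^{1/3}$.

## 4 Influence in direct preference optimisation

The preceding constructions choose the likelihoods freely. We now show that the $\sqrt N$ growth also arises in the preference objective of [4]. For a log-linear policy, the preference likelihood is the Bradley–Terry model
$$
p_\theta(y\mid x)=\sigma(y\,\theta^\top x),\qquad y\in\{-1,1\},
$$
where $\sigma$ is the logistic function and $x$ is a difference of feature vectors.

**Proposition 5 (Two-parameter preference model).** *Fix $\alpha\in(0,1)$, $\lambda>0$ and $K>0$, and take the uniform prior on $\Theta=[-1,1]^2$. Let $\mathcal D$ contain $n$ labels for each of*
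$$
x_1=(0,\tfrac12),\qquad x_2=(n^{-1/2},1),
$$
*with each of the two label sums at most $K\sqrt n$ in absolute value. Add the observation $x=(1,0)$, $y=1$. There are $c>0$ and $n_0$, depending only on $\alpha,\lambda,K$, such that for $n\ge n_0$ the continuous version of $\Delta$ satisfies*
$$
\operatorname*{osc}_{s\in[-1,1]}\Delta(0,s)\ge c\sqrt n.
$$

Labels drawn from the model at $\theta=0$ meet the condition with probability at least $1-2/K^2$, by Chebyshev's inequality. The added observation has likelihood $\frac12$ on the whole segment $\theta_1=0$, so for a Gibbs posterior this oscillation is zero. Unlike Proposition 4, this result gives no lower bound on the mass of the affected region.

## 5 Discussion

The shielding bound of [4] can be strengthened to a guarantee for the trained posterior that needs no bound on the loss. The guarantee holds on average over parameters, and Proposition 2 shows that it cannot be refined without further assumptions on the clean data. Concentrated responsibilities show where a suspicious example has been routed. They do not show that the rest of the posterior is unaffected.

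Our results concern the exact KL-regularised minimiser. They do not cover a finite ensemble trained by AdamW with the entropy term dropped. Some dependence on ensemble size is unavoidable. The $M$-particle Gibbs law, proportional to $\exp\{-(M/\lambda)\sum_i\ell_\alpha(Q^M;z_i)\}\,\pi_0^{\otimes M}$ with $Q^M$ the empirical measure as in [14], has pointwise influence at most $MB/\lambda$ for observations of range $B$. That approximation can therefore show the $\sqrt N$ growth only if $M\gtrsim\sqrt N$.

The lower bounds are worst-case statements, and even the design in Proposition 5 depends on the sample size. We leave open how large the feedback is for a fixed model and a fixed input distribution.

## References

[1] G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*, 2021.

[2] G. Aminian, S. N. Cohen and Ł. Szpruch. Mean-field analysis of generalization errors. arXiv:2306.11623, 2023.

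[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

[4] P. Cordero-Encinar, G. Tyukin and A. B. Duncan. Soft specialists: α-Rényi ensembles for uncertainty-aware LLM post-training. arXiv:2605.27747, 2026.

[5] G. Debreu. Excess demand functions. *J. Math. Econ.* 1, 1974.

[6] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa and B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. *JMLR* 18, 2017.

[7] R. Zhou and F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573, 2026.

[8] A. Ghosh and A. Basu. Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.* 68, 2016.

[9] A. Gu, E. Chien and K. Greenewald. Private continuous-time synthetic trajectory generation via mean-field Langevin dynamics. arXiv:2506.12203, 2025.

[10] A. Javeed, D. P. Kouri, T. Portone and R. White. Duality and error for predictively oriented inference. arXiv:2608.10592, 2026.

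[11] Y. Lin, D. T. Frazier, P. Cordero Encinar and C. J. Oates. Improving the optimisation landscape for particle mixtures. arXiv:2611.26931, 2026.

[12] T. Matsubara, J. Knoblauch, F.-X. Briol and C. J. Oates. Robust generalised Bayesian inference for intractable likelihoods. *JRSS B* 84, 2022.

[13] Y. McLatchie, B.-E. Chérief-Abdellatif, D. T. Frazier and J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.

[14] Y. McLatchie, L. Sharrock, D. T. Frazier and J. Knoblauch. Gibbs representations of predictively oriented posteriors. arXiv:2610.01818, 2026.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[16] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[17] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

## A Proofs

**Proof of Lemma 1.** For $c\in(0,\infty)^N$ put
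$$
\Psi(c)=\log\pi_0e^{\sum_ic_if_i}-\gamma\sum_i\log c_i.
$$
By Jensen's inequality, $\Psi(c)\ge\sum_i(c_i\,\pi_0f_i-\gamma\log c_i)$. Since $\pi_0f_i>0$, the smooth function $\Psi$ attains its minimum. At a minimiser, the measure $Q\propto e^{\sum_ic_if_i}\pi_0$ satisfies $Qf_i=\gamma/c_i$, which is (1).

Now let $Q$ be any solution of (1), and let $R$ have finite objective. With $\rho_i=Rf_i/Qf_i$, equation (1) gives $(R-Q)\log q=\gamma\sum_i(\rho_i-1)$. Therefore
$$
\lambda^{-1}\big(\mathcal F_\alpha(R)-\mathcal F_\alpha(Q)\big)=\mathrm{KL}(R\|Q)+\gamma\sum_i(\rho_i-1-\log\rho_i),
$$
which is positive unless $R=Q$. ∎

**Proof of Proposition 1.** All functions in (2) are bounded. Integrate (2) against $Q'-Q$, divide by $\gamma$, and use
$$
(Q'f_i-Qf_i)\Big(\frac1{Q'f_i}-\frac1{Qf_i}\Big)=-\frac{(r_i-1)^2}{r_i}.
$$
The final inequality holds because $Qg_j>0$. ∎

**Proof of Proposition 2.** Part 1 follows from (3), since the observations outside $\mathcal C$ contribute non-negative terms.

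For part 2, let $q,q'$ be the two densities. Define bounded functions $v,v'$ by $Qv=Qv'=0$ and
$$
v\equiv\frac{\log q}\gamma-\sum_{f\in\mathcal C}\frac f{Qf},\qquad
v'\equiv\frac{\log q'}\gamma-\sum_{f\in\mathcal C}\frac f{Q'f}-\sum_j\frac{g_j}{Q'g_j}.
$$
Put $h=v-v'$ and $L=Q'v$. The calculation in Proposition 1 gives $Q'h=(Q'-Q)h=\zeta$.

We seek observations $1+u_1$ and $1+u_2$ with $Qu_1=Qu_2=0$. Write $s_i=Q'u_i$ and $\tau_i=s_i/(1+s_i)$. By Lemma 1 it suffices to have $n\sum_iu_i=v$ and $n\sum_iu_i/(1+s_i)=v'$, that is,
$$
n(u_1+u_2)=v,\qquad n(\tau_1u_1+\tau_2u_2)=h.\tag{6}
$$

*Choosing the scalars.* Take $s_{1,2}=L/(2n)\pm a/\sqrt n$, so that $n(s_1+s_2)=L$. For fixed $a$, we have $n(\tau_1s_1+\tau_2s_2)\to2a^2$ as $n\to\infty$. For large $n$, the intermediate value theorem therefore gives $a\in(\sqrt\zeta/2,\sqrt\zeta)$ with $n(\tau_1s_1+\tau_2s_2)=\zeta$. For this choice, $\tau_1-\tau_2\asymp n^{-1/2}$.

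*Choosing the functions.* With these scalars, (6) has the solution
$$
u_1=\frac{h-\tau_2v}{n(\tau_1-\tau_2)},\qquad u_2=\frac{\tau_1v-h}{n(\tau_1-\tau_2)}.
$$
Both functions have $Q$-mean zero and are uniformly $O(n^{-1/2})$. Integrating (6) against $Q'$ shows that $(Q'u_1,Q'u_2)$ solves the same non-singular linear system as $(s_1,s_2)$. Hence $Q'u_i=s_i$, as required. The likelihoods are $\frac12(1+u_i)^{1/\alpha}$. ∎

**Proof of Corollary 2.** For the stated $Q$ and $Q'$, we have $Qg_j/Q'g_j=\eta$, and $\mathrm J(Q,Q')\to\mathrm J(R,R')$ as $\eta\to0$. With $\mathcal C$ empty, $\zeta\to k-\alpha\lambda\,\mathrm J(R,R')>0$. Apply Proposition 2. ∎

**Proof of Corollary 1.** Since $r_i=e^{-\alpha d_i}$,
$$
\frac{(r_i-1)^2}{r_i}=2(\cosh\alpha d_i-1)\ge\alpha^2d_i^2.
$$
The three bounds now follow from (3).

The first is sharp by Corollary 2. For the third, take $R=R'$ in that corollary, so that $\zeta\to k$ as $\eta\to0$. For fixed $\eta$, the constructed data have $\sum_i(r_i-1)^2/r_i=\zeta$, with $r_i\to1$ uniformly as $n\to\infty$. Hence $\alpha^2\sum_id_i^2\to\zeta$.

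For the second, fix $r>0$ with $(r-1)^2/r<k$. On three points take
$$
Q=(1-\eta-\eta^2,\ \eta^2,\ \eta),\qquad Q'=(1-\eta-r\eta,\ \eta,\ r\eta).
$$
Let each $g_j$ be the indicator of the second point, and let $\mathcal C$ consist of the indicator of the third. Then $\zeta\to k-(r-1)^2/r>0$ as $\eta\to0$. Proposition 2 gives a dataset in which one clean observation has $r_i=r$. ∎

The lower bounds in Propositions 3 and 4 use a variant of Proposition 2 in which we also choose the prior. This gives explicit control of the range.

**Lemma 2 (One repeated observation).** *Let $Q,Q'$ be positive distributions on a finite set, and let $g$ have range $B$. Define $h\equiv g/Q'g-\Delta/\gamma$ with $Qh=0$, and put*
$$
\zeta=Q'h=1-Qg/Q'g-\mathrm J(Q,Q')/\gamma.
$$
*Suppose that $\zeta>0$ and*
$$
\operatorname{osc}h+(\kappa-1)\max h\le(\kappa-1)\sqrt{N\zeta}.
$$
*Then there are a prior and an observation of range $B$, of which $N$ copies have posterior $Q$, and posterior $Q'$ once $g$ is added.*

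*Proof.* Choose $s\in(-1,0)$ with $Ns^2/(1+s)=\zeta$, so that $|s|\le\sqrt{\zeta/N}$. Put $f=1+sh/\zeta$. Then $Qf=1$, $Q'f=1+s$, and
$$
0<\operatorname{osc}f\le\frac{\operatorname{osc}h}{\sqrt{N\zeta}}\le(\kappa-1)\Big(1-\frac{\max h}{\sqrt{N\zeta}}\Big)\le(\kappa-1)\min f.
$$
Thus $f>0$ and $\max f\le\kappa\min f$, which is the range condition.

Take $\pi_0\propto e^{-\gamma Nf}Q$, so that $Q$ satisfies (1). Since $Nsf/(1+s)\equiv h$,
$$
\log\frac{dQ'}{d\pi_0}\equiv\Delta+\gamma Nf\equiv\gamma\frac g{Q'g}-\gamma h+\gamma Nf\equiv\gamma\frac g{Q'g}+\gamma N\frac f{Q'f}.
$$
This is (1) for the enlarged dataset. ∎

**Proof of Proposition 3.**

*Bounds on $E$.* The maximum exists because $\mathrm J$ is lower semicontinuous. We have $b\le\bar\kappa$, $b\le(\kappa-1)|u'-u|$ and $\mathrm J(u,u')\ge4(u'-u)^2$, which give the upper bound in (5).

For the lower bound take $u=\frac12$ and $u'=\frac12+w$, with $w=\min\{\frac14,\gamma\bar\kappa/16\}$. Then $b\ge\bar\kappa w$ and $\mathrm J(u,u')=w\log\frac{1+2w}{1-2w}\le8w^2$. Hence $E\ge\bar\kappa w/2$.

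*Upper bound in (4).* Rescale the added observation so that $g=1+(\kappa-1)\phi$ with $0\le\phi\le1$. The right side of (3) is then $b(Q\phi,Q'\phi)$. By data processing, $\mathrm J(Q,Q')\ge\mathrm J(Q\phi,Q'\phi)$. Therefore
$$
\zeta:=\sum_i\frac{(r_i-1)^2}{r_i}\le E.
$$
The range condition gives $\operatorname{osc}f_i\le(\kappa-1)\sqrt{Qf_i\,Q'f_i}$ and $\operatorname{osc}g\le(\kappa-1)Q'g$. Since $Qe^\Delta=1$, we also have $\|\Delta\|_\infty\le\operatorname{osc}\Delta$. Equation (2) and the Cauchy–Schwarz inequality yield
$$
\|\Delta\|_\infty\le A\Big(1+\sum_i\frac{|r_i-1|}{\sqrt{r_i}}\Big)\le A\big(1+\sqrt{N\zeta}\big).\tag{7}
$$

*A three-point family.* Let $(u,u')$ attain $E$. Since $E>0$, we have $0<u<u'<1$. On $\Theta=\{0,1,*\}$ take $g=(1,\kappa,1)$. For $t>0$ and $0<m\le\frac12$, put
$$
Q=(1-me^{-t})\,\mathrm{Ber}(u)+me^{-t}\delta_*,\qquad
Q'=(1-m)\,\mathrm{Ber}(u')+m\,\delta_*.
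$$
Define
$$
\omega=\log\frac{1-me^{-t}}{1-m},\qquad T=A+t+\omega,\qquad\mu=\frac{mT}\gamma.
$$
Then $0\le\omega\le2m(1-e^{-t})\le\min\{2m,t\}$, and
$$
\Delta(0)=\log\frac{1-u'}{1-u}-\omega,\qquad\Delta(1)=\log\frac{u'}u-\omega,\qquad\Delta(*)=t.
$$

We bound the quantities in Lemma 2. The chain rule for KL divergence gives
$$
\mathrm J(Q,Q')\le\mathrm J(u,u')+m(t+\omega).
$$
Also $Qg\le1+(\kappa-1)u$ and $Q'g=1+(\kappa-1)(1-m)u'\ge1$, so
$$
1-Qg/Q'g\ge b(u,u')-(\kappa-1)m.
$$
Together these show that $\zeta\ge E-\mu$.

Next, $h(0)-h(*)=(t-\Delta(0))/\gamma>0$, and
$$
\kappa-1\ge h(1)-h(0)=\frac{\kappa-1}{Q'g}-\frac{\mathrm J(u,u')}{\gamma(u'-u)}\ge\frac E{u'-u}>0.
$$
Thus $h(*)<h(0)<h(1)$, and
$$
\operatorname{osc}h=\frac{\kappa-1}{Q'g}+\frac{t-\Delta(1)}\gamma\le\frac T\gamma.
$$
Since $Qh=0$,
$$
\max h=Q(0)\big(h(1)-h(0)\big)+Q(*)\operatorname{osc}h\le\kappa-1+\mu.
$$
By Lemma 2, the pair $(Q,Q')$ occurs with $N$ clean observations whenever
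$$
\mu<E\qquad\text{and}\qquad T+A(\kappa-1+\mu)\le A\sqrt{N(E-\mu)}.\tag{8}
$$

*Lower bound in (4).* There is nothing to prove if $\sqrt{NE}\le\kappa$. Otherwise fix $0<t<A(\sqrt{NE}-\kappa)$ and let $m\to0$. Then $T\to A+t$ and $\mu\to0$, so (8) eventually holds. Hence $\varepsilon_N\ge t$. ∎

**Proof of Proposition 4.** Put $S_\varepsilon=\{|\Delta|>\varepsilon\}$, and write $\mathrm J_S=\int_S\Delta\,d(Q'-Q)$. The integrand $(q'-q)\Delta$ is non-negative. Both differences in the definition of $\delta_N(\varepsilon)$ are at most
$$
\int_{S_\varepsilon}|q'-q|\,d\pi_0\le\frac{\mathrm J_{S_\varepsilon}}\varepsilon.\tag{9}
$$

*Part 1.* By (3) and the range condition, $\mathrm J(Q,Q')\le A\,\mathrm{TV}(Q,Q')$. Pinsker's inequality gives $\mathrm J\ge4\,\mathrm{TV}^2$. Hence $\mathrm J\le A^2/4$, and (9) applies.

*Part 2.* In the three-point family take $m=\gamma E/(4t)$. Since $E\le\kappa-1$ and $t\ge A$, we have $m\le\frac14$, $T\le3t$ and $\mu\le3E/4$. The left side of the second inequality in (8) is at most $3t+2A(\kappa-1)\le3\kappa t$. Its right side is at least $A\sqrt{NE}/2$. So (8) holds, and we take $S=\{*\}$.

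*Part 3, lower bound.* We may assume $\xi<1$. Fix $0<\mu_0<E(1-\xi^2)$, and take $t=\varepsilon+\sqrt\varepsilon$ and $m=\gamma\mu_0/t$. Then $\mu\to\mu_0$. By (4), after division by $A\sqrt N$ the two sides of the second inequality in (8) tend to $\xi\sqrt E$ and $\sqrt{E-\mu_0}$. Thus (8) eventually holds, and
$$
\varepsilon\,\delta_N(\varepsilon)\ge\varepsilon m\big(1-e^{-\sqrt\varepsilon}\big)\longrightarrow\gamma\mu_0.
$$
Now let $\mu_0$ increase to $E(1-\xi^2)$.

*Part 3, upper bound.* Take any sequence of instances and write $S=S_\varepsilon$. By (9), it suffices to show that $\limsup\mathrm J_S\le\gamma E(1-\xi^2)$. We may discard instances in which $S$ is null. For the others, (7) and (4) give $\liminf\zeta\ge\xi^2E$, where $\zeta=\sum_i(r_i-1)^2/r_i$.

On $S$ we have $|q'-q|\ge(1-e^{-\varepsilon})\max\{q,q'\}$. Since $\mathrm J<\gamma$, (9) shows that $Q(S)$ and $Q'(S)$ tend to zero.

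Write $g=1+(\kappa-1)\phi$ as before. Pass to a subsequence that attains the limit superior and along which $(Q\phi,Q'\phi)\to(u,u')$. The function $H(a,a')=(a'-a)\log(a'/a)$ is convex, positively homogeneous and lower semicontinuous on $[0,\infty)^2$. By the log-sum inequality,
$$
\mathrm J_{S^c}\ge H\big(Q[\phi1_{S^c}],\,Q'[\phi1_{S^c}]\big)+H\big(Q[(1-\phi)1_{S^c}],\,Q'[(1-\phi)1_{S^c}]\big).
$$
It follows that $\liminf\mathrm J_{S^c}\ge\mathrm J(u,u')$. Finally, (3) reads
$$
\mathrm J_S/\gamma=b(Q\phi,Q'\phi)-\mathrm J_{S^c}/\gamma-\zeta.
$$
The limit superior of the right side is at most $E-\xi^2E$. ∎

**Proof of Corollary 3.** Implied constants depend only on $\alpha,B,\varepsilon$. We have $A\asymp\gamma\asymp\lambda^{-1}$, and $E\asymp\min\{1,\lambda^{-1}\}$ by (5).

If $\lambda\ge CN^{1/3}$, then (4) gives $\varepsilon_N\le\varepsilon$, so $\delta_N(\varepsilon)=0$. If $\lambda\ge C\delta^{-1/2}$, apply part 1 of Proposition 4.

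Conversely, let $\lambda\le c\lambda_\star$ with $c\le1$, and put $t=\max\{A,2\varepsilon\}$. Then
$$
NE\gtrsim N^{2/3},\qquad A\sqrt{NE}\gtrsim\min\{\sqrt N,\,c^{-3/2}\}.
$$
So part 2 of Proposition 4 applies when $c$ is small and $N_0$ is large. It gives
$$
\delta_N(\varepsilon)\ge(1-e^{-\varepsilon})\frac{\gamma E}{4t}\gtrsim\min\{1,\lambda^{-2}\}.
$$
This exceeds $\delta$ when $c$ and $\delta_0$ are small enough. ∎

**Proof of Proposition 5.** Here $c,C$ denote positive constants depending only on $\alpha,\lambda,K$. Put $\eta=n^{-1/2}$ and $\psi(s)=(2\sigma(s))^\alpha=(1+\tanh(s/2))^\alpha$. After rescaling, the clean observations are the four functions $\psi(\pm\theta^\top x_l)$, $l=1,2$. Each occurs at least $n/3$ times when $n$ is large. The added observation is $g=\psi(\theta_1)$.

On $[-2,2]$, the function $\psi$ is bounded above and away from zero, and
$$
\psi(s)=1+\frac\alpha2s+O(s^2),\qquad\psi(s)+\psi(-s)\le2-cs^2.\tag{10}
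$$
The second bound uses $\alpha<1$.

*Step 1: moments.* We claim that both $R=Q$ and $R=Q'$ satisfy
$$
R\theta_2^2\le C\eta^2,\qquad\operatorname{Var}_R(\theta_1)\ge c.\tag{11}
$$
Let $G(R)=-\gamma\sum_i\log Rf_i+\mathrm{KL}(R\|\pi_0)$. The uniform law $R_0$ on $[-1,1]\times[-\eta,\eta]$ has mean zero, so $R_0f_i=1+O(\eta^2)$ and $G(R_0)\le C+\log(1/\eta)$. Since $\log g$ is bounded, optimality gives a bound of the same form for $G(Q)$ and $G(Q')$.

Use $-\log a\ge1-a$, (10), and the bound on the label sums. With $V_l=R(\theta^\top x_l)^2$, the observations at $x_l$ contribute to $G(R)$ at least
$$
2cnV_l-C\sqrt{nV_l}\ge cnV_l-C,
$$
after adjusting constants. The Gaussian maximum-entropy bound, applied to each coordinate, gives
$$
\mathrm{KL}(R\|\pi_0)\ge-\tfrac12\log\operatorname{Var}_R(\theta_1)-\tfrac12\log R\theta_2^2-C.
$$
Writing $X=nR\theta_2^2=4nV_1$, we obtain
$$
cX-\tfrac12\log X-\tfrac12\log\operatorname{Var}_R(\theta_1)\le C.
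$$
As $\operatorname{Var}_R(\theta_1)\le1$, this bounds $X$. As $cX-\frac12\log X$ is bounded below, it also bounds the variance from below. This proves (11).

*Step 2: the clean losses must move.* Let $\rho=\max_i|r_i-1|$. We claim that $\rho\ge c\eta$ for all large $n$ and all admissible labels. If not, there is a sequence of such datasets with $n\to\infty$ and $\rho/\eta\to0$. By (2),
$$
\Delta\equiv\gamma\frac g{Q'g}+W,\qquad W=\gamma\sum_i(f_i-1)\Big(\frac1{Q'f_i}-\frac1{Qf_i}\Big).
$$
We have $|W|\le Cn\rho(|\theta_2|+\eta)$, so (11) gives $Q|W|+Q'|W|\le C\rho/\eta\to0$.

Let $Q^*\propto e^{\gamma g/Q'g}Q$. Its density with respect to $Q$ is a function $\chi(\theta_1)$ with $\chi\le C$ and $\chi'\ge c$. Hence $\mathrm J(Q^*,Q')=(Q'-Q^*)W\to0$, and $(Q'-Q^*)\theta_1\to0$ by Pinsker's inequality. Moreover,
$$
(Q^*-Q)\theta_1=\operatorname{Cov}_Q\big(\theta_1,\chi(\theta_1)\big)\ge c\operatorname{Var}_Q(\theta_1).
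$$
By (11), $(Q'-Q)\theta_1$ is therefore eventually bounded below by a positive constant.

On the other hand, (10) gives
$$
\psi(\theta^\top x_2)-2\psi(\theta^\top x_1)=-1+\frac\alpha2\eta\,\theta_1+O(\theta_2^2+\eta^2).
$$
Integrating against $Q'-Q$ and using (11) yields $\eta\,|(Q'-Q)\theta_1|\le C\rho+C\eta^2=o(\eta)$. This is a contradiction.

*Step 3: the feedback does not cancel.* On the segment $\theta_1=0$, the function $g$ is constant. By (2), for some constant $a_0$,
$$
\Delta(0,s)=a_0+a_1\psi(s/2)+a_2\psi(-s/2)+a_3\psi(s)+a_4\psi(-s),
$$
where $\max_{1\le l\le4}|a_l|\ge cn\rho$. By Step 2, this maximum is at least a constant multiple of $\sqrt n$.

It remains to show that the four functions are linearly independent modulo constants on $[-1,1]$. A linear relation extends to $\mathbb R$ by analyticity. As $s\to\infty$, the four functions approach their limits at the respective rates
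$$
e^{-s/2},\qquad e^{-\alpha s/2},\qquad e^{-s},\qquad e^{-\alpha s}.
$$
Since $\alpha<1$, the second rate is strictly the slowest, so $a_2=0$. Letting $s\to-\infty$ gives $a_1=0$. The same comparison then gives $a_4=0$ and $a_3=0$.

The oscillation on $[-1,1]$ is thus a norm on $(a_1,\dots,a_4)$ that does not depend on $n$. Equivalence of norms on $\mathbb R^4$ completes the proof. ∎

## B Related work

**α-Rényi and predictively oriented posteriors.** The objective, equation (1) and the shielding bound are due to [4]. For PrO posteriors, [13] gives predictive guarantees and [14] studies Gibbs representations with finitely many particles. The dual function in our proof of Lemma 1 is that of [10], which treats $\alpha=1$. The effect of vanishing responsibilities on optimisation is studied in [11]. To our knowledge, the worst-case influence of added data on the exact posterior had not been determined, even at $\alpha=1$.

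**Stability of regularised minimisers.** Comparing two optimality conditions, as in Proposition 1, is the classical stability argument of Bousquet and Elisseeff [3]. Their bounds for relative-entropy regularisation assume a Lipschitz loss. The Jeffreys divergence appears in exact generalisation formulae for Gibbs posteriors [1], and entropy-regularised mean-field objectives are analysed in [2]. The new points here are that the α-Rényi loss caps the budget with no bound on the loss, and that the resulting inequality has a converse. That converse is similar in spirit to the Sonnenschein–Mantel–Debreu theorem on excess demand [5], although the proof does not use it.

**Robustness and privacy of posteriors.** Bounded posterior influence functions [8, 12] and the privacy of posterior sampling [6, 7, 15, 17] rest on a log-density that is additive over observations. Mean-field Langevin algorithms have been used for private synthetic data [9], with the guarantee attached to the noisy iterations. Propositions 3–5 concern the minimiser itself. They show that the bounded-loss guarantee for additive objectives does not extend to $\alpha>0$, and Remark 1 gives the same conclusion for Rényi differential privacy [16].
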